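# The Sharp Cost of Coarse Supports in Signed-Categorical Distributional Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the guarantees of multivariate signed-categorical temporal-difference learning (MTD) depend on its supports. Let $H$ be the effective horizon, $q\ge2$ the reward dimension, $c\in(0,2)$ the exponent of the energy kernel, and $\lambda$ the covering radius of the atoms relative to the return range. In the theory of Kaya and Hashemi (2026), the supports multiply the sample complexity of reaching the projected fixed point by $1+H^2\lambda^c$. We show that the correct factor is $1+H\lambda^{q+c}$. MTD attains it, and no estimator improves it, under i.i.d. or Markovian sampling. The lower bound rests on a deterministic chain with a constant reward and slowly moving supports. At constant $\lambda$, its projected fixed point has an error of order $\sqrt H$ times the diameter of the set of all return laws, and a negative variance of order $H^{5/2}$. Estimating the discretized target can then cost $H$ times more samples than estimating the true return law. The bounds match for every $\lambda$ when $q+c>3$, and on an explicit range containing the threshold $H\lambda^{q+c}\asymp1$ in the remaining planar cases.

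## 1 Introduction

Categorical distributional reinforcement learning represents a return law by weights on finitely many atoms. For scalar rewards, the categorical projection is affine and keeps the weights nonnegative (Rowland et al., 2018). For vector rewards, the maximum mean discrepancy (MMD) projection onto probability weights need not be affine. Wiltzer et al. (2024) therefore allow signed weights of total mass one, on supports that may depend on the state. Kaya and Hashemi (2026) give finite-iteration bounds for the resulting method, MTD. On fine supports, their leading term $H^{1+c}\varepsilon^{-2}$ per unit of coverage is minimax optimal.

Fine supports are rarely affordable in several dimensions. The theorem of Kaya and Hashemi also covers coarse ones, but its bounds on the bias and the total variance then grow with $H$ far beyond what is possible for probability laws. Their lower bound concerns the true return law and does not involve the supports. It thus remains to decide whether this growth is a property of MTD or of its analysis.

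The argument has three parts. We first compare the fixed point with one smooth reference law, which makes the total variance telescope. We then construct supports containing two concentric spheres whose radii travel around a closed loop. Each loop transfers a fixed amount of weight from one sphere to the other and loses almost none of the weight already accumulated. Finally, we use this example in a two-point testing problem.

**Related work.** The closest results are the mesh bound of Wiltzer et al. (2024) and the MMD total-variance lemma of Kaya and Hashemi (2026). Both are upper bounds. We use the finite-iteration theorem of the latter as a black box. Its Markovian part builds on Peng (2026), and the total-variance method goes back to Azar et al. (2013).

Mou et al. (2023) prove sharp approximation factors for projected fixed-point equations in general subspaces, whereas here every subspace must be generated by point masses. Bringas Miranda et al. (2026) show that quantile dynamic programming amplifies its projection error by the horizon, until the error saturates at the diameter of the return range. Our example passes that level by an unbounded factor.

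Orbits of projections onto finitely many affine subspaces of a Euclidean space are bounded (Meshulam, 1996), but this can fail in infinite dimension (see Bauschke and Tung, 2025). Our construction borrows two known ideas. Many small projections can turn a vector with little loss of norm, as in Kopecká and Paszkiewicz (2017). A cyclic change of shape can produce a net displacement, as in Shapere and Wilczek (1989).

**Contributions.**

1. We construct instances whose signed fixed point is arbitrarily far from every probability law on the return range, and we determine the rate of this growth.
2. We improve the support factor from $1+H^2\lambda^c$ to $1+H\lambda^{q+c}$. For $c\ge1$, we remove it entirely when all states share a uniform grid.
3. We prove matching minimax lower bounds for estimating the projected fixed point, under i.i.d. and Markovian sampling.

## 2 Discounted signed-categorical policy evaluation

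Fix a finite Markov decision process with state space $\mathcal X$, deterministic rewards in $[0,1]^q$, and a policy with transition matrix $P^\pi$. Let $q\ge2$ and $H=(1-\gamma)^{-1}\ge2$. We use the energy kernel, normalized so that $\mathrm{MMD}(\delta_x,\delta_y)^2=|x-y|^c$, and set
$$\beta=\gamma^{c/2},\qquad D=H^{c/2}.$$
Any two probability laws on the return range $[0,H]^q$ are within MMD $q^{c/4}D$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $q$ and $c$.

Under i.i.d. sampling, the queried states have law $\rho$. Under Markovian sampling, they follow the irreducible chain $P^\pi$, with stationary law $\mu$. We write $\nu_{\min}$ for the smallest mass of $\rho$ or $\mu$, and $h_Q$ for the largest expected hitting time of the time-reversed chain.

### 2.1 MTD on coarse supports

An *instance* consists of such a process and supports $\Theta(s)\subset[0,H]^q$ of $d$ points each. Let $\Pi_s$ be the MMD projection onto the mass-one signed measures on $\Theta(s)$, and let $f_r(z)=r+\gamma z$. On observing $(s,r,s')$, MTD performs
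$$\eta(s)\leftarrow(1-\alpha)\eta(s)+\alpha\,\Pi_s(f_r)_\#\eta(s').$$
The projected Bellman operator is a $\beta$-contraction in the supremum MMD. We write $\eta^*$ for its fixed point and $\eta^\pi$ for the true return law. The guarantees for MTD depend on three quantities:
$$\mathrm{Bias}=\max_s\mathrm{MMD}(\eta^*(s),\eta^\pi(s)),$$
$$B=\max_{s,s'}\sup_{r\in[0,1]^q}\mathrm{MMD}\bigl(\Pi_s(f_r)_\#\eta^*(s'),\eta^*(s)\bigr),$$
$$\mathrm{TV}=\max_s\bigl((I-\beta^2P^\pi)^{-1}v\bigr)(s).$$
Here $\mathrm{TV}$ is the total variance, and
$$v(s)=\mathbb E\bigl[\mathrm{MMD}(\Pi_s(f_R)_\#\eta^*(S'),\eta^*(s))^2\mid S=s\bigr]$$
is the variance of one sampled target.

An instance has *mesh at most* $\lambda\in(0,1]$ if every point of $[0,H]^q$ is within distance $\lambda H$ of every support. The governing parameter is
$$\chi=H\lambda^{q+c}.$$

### 2.2 Improved finite-iteration guarantees

**Theorem 2.1 (Upper bounds).** Every instance of mesh at most $\lambda$ satisfies
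$$\max\{\mathrm{Bias}^2,\ B^2,\ \mathrm{TV}\}\lesssim D^2(1+\chi).$$
If $c\ge1$ and all states share a grid $\{0,H/N,\dots,H\}^q$ with any $N\ge1$, the right-hand side can be replaced by $D^2$.

*Proof sketch.* Signed weights approximate a fixed smooth law with squared error $O(D^2\lambda^{q+c})$, and a Bellman map moves that law by only $O(D/H)$. The squared distance from $\eta^*(s)$ to this law is then a potential whose decrease pays for $v(s)$. The details are in Appendix B. ∎

**Corollary 2.2 (MTD sample complexity).** Let $V=D^2(1+\chi)$, or $V=D^2$ in the shared-grid case of Theorem 2.1. For $\varepsilon\le\sqrt V$, MTD with a suitable constant step size is within $\varepsilon$ of $\eta^*$ at every state, with probability at least $1-\delta$, after
$$T_{\rm iid}=\tilde O\Bigl(\frac{HV\varepsilon^{-2}+H^2}{\nu_{\min}}\Bigr)\qquad\text{or}\qquad T_{\rm mk}=\tilde O\Bigl(\frac{HV\varepsilon^{-2}+H^2\sqrt V\varepsilon^{-1}}{\nu_{\min}}+h_Q\Bigr)$$
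updates. The hidden logarithms include that of the initial error.

Table 1 compares the bounds. Sections 3 and 4 show that the last column is sharp.

| Quantity | Kaya and Hashemi (2026) | This work |
|---|---|---|
| $\mathrm{Bias}^2/D^2$, for large $\chi$ | $O(H\lambda^c)$ | $\Theta(H\lambda^{q+c})$ |
| $B^2/D^2$ | $O(1+H\lambda^c)$ | $\Theta(1+H\lambda^{q+c})$ |
| $\mathrm{TV}/D^2$ | $O(1+H^2\lambda^c)$ | $\Theta(1+H\lambda^{q+c})$ |
| Leading term of $T\nu_{\min}\varepsilon^2/H^{1+c}$ | $\tilde O(1+H^2\lambda^c)$ | $\tilde\Theta(1+H\lambda^{q+c})$ |

*Table 1. Worst cases over instances of mesh at most $\lambda$. The lower bounds hold in the ranges of Theorems 3.1 and 4.1.*

## 3 A fixed point far from every return law

Define
$$\chi_{\max}=\begin{cases}H,&q+c>3,\\ H/\log H,&q=2,\ c=1,\\ H^{2c/(1+c)},&q=2,\ c<1.\end{cases}$$
Since $\chi\le H$ always holds, the condition $\chi\le\chi_{\max}$ is no restriction when $q\ge3$ or $c>1$.

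**Theorem 3.1 (Growth of the signed fixed point).** There are constants $\chi_0,c_0>0$ with the following property. Whenever $\chi_0\le\chi\le\chi_{\max}$, there is an instance of mesh at most $\lambda$ such that:

1. The chain is a deterministic cycle on at most $H/2$ states, and every reward is $(\frac12,\dots,\frac12)$. The return is thus the constant $G=(\frac H2,\dots,\frac H2)$.
2. Each support has $d\lesssim\lambda^{-q}+H^{(q-1)/(q-1+c)}$ atoms.
3. At every state, $\mathrm{MMD}(\eta^*(s),\eta^\pi(s))\asymp D\sqrt\chi$.
4. At some state, $\int|z-G|^2\,\eta^*(s)(dz)\le-c_0H^2\sqrt\chi$.

*Proof sketch.* The rotation-invariant mass-one measures on two concentric spheres form a line in the MMD geometry. If one radius changes slowly, this line pivots about the uniform law on the other sphere. Repeated projection then nearly preserves the signed distance to the pivot.

Move the two radii around a rectangle in $n$ steps. A point on the line returns displaced by an alternating sum of four distances, and the strict triangle inequality makes this sum nonzero. Discounting removes a fraction of order $n/H$ of the accumulated displacement per loop, so the displacement settles at order $H/n$.

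To obtain mesh $\lambda$, we add two interlaced lattices and use them alternately. The alternation drives weight off the lattices, and it does so fast enough to allow $n\asymp H/\sqrt\chi$. The details are in Appendix C. ∎

**Interpretation.** For fixed $\lambda$ and $q+c>3$, the error is of order $D\sqrt H$. An arbitrary probability law on the return range is a better estimate by a factor of order $\sqrt H$. In particular, the factor $(1-\gamma^c)^{-1/2}$ in the bias bound of Kaya and Hashemi cannot be improved in general.

For all $q$ and $c$, Theorems 2.1 and 3.1 show that the worst-case bias stays $O(D)$ as $H\to\infty$ if and only if
$$\lambda=O(H^{-1/(q+c)}).$$
This threshold corresponds to $d\asymp H^{q/(q+c)}$ atoms. On a polynomial range of meshes above it, the example has $d\asymp\lambda^{-q}$, the least order possible for its mesh. Its supports vary with the state, and Theorem 2.1 shows that a shared uniform grid prevents the growth when $c\ge1$.

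## 4 Minimax lower bounds for the projected fixed point

An estimator may be randomized and may know the supports and the rewards. Its error is the largest MMD to $\eta^*(s)$ over the states.

**Theorem 4.1 (Lower bounds).** There are constants $H_0,c_0>0$ such that the following hold for $H\ge H_0$ and $\chi\le\chi_{\max}$.

1. Some instance of mesh at most $\lambda$ has $\min\{B^2,\mathrm{TV}\}\ge c_0D^2(1+\chi)$.
2. Let $\delta\in(0,1/4)$, $0<\underline\nu\le1/(8H)$ and $0<\varepsilon\le c_0D\sqrt{1+\chi}$. Consider the instances of mesh at most $\lambda$ with $\nu_{\min}\ge\underline\nu$, and with $h_Q\le H/\underline\nu$ in the Markovian case. Under either sampling model, suppose that
$$T<c_0\,\frac{H^{1+c}\,(1+H\lambda^{q+c})}{\underline\nu\,\varepsilon^2}\,\log\frac1{4\delta}.$$
Then every estimator using $T$ transitions has error above $\varepsilon$, with probability greater than $\delta$, on one of these instances.

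*Proof sketch.* A state with exit probability of order $1/H$ leads either to the cycle of Theorem 3.1 or to a state whose fixed point is a point mass. Tilting this choice by $\phi$ reveals information $O(\phi^2/H)$ per visit, but moves the fixed point by order $\phi D\sqrt{1+\chi}$. The details are in Appendix D. ∎

For $\varepsilon\le D\sqrt{1+\chi}/H$, the lower bound matches both rates of Corollary 2.2 up to logarithms. At fixed mesh and $q+c>3$, the minimax complexity of the projected fixed point is therefore $\tilde\Theta(H^{2+c}/(\underline\nu\varepsilon^2))$. For the true return law, the leading term is $\tilde\Theta(H^{1+c}/(\underline\nu\varepsilon^2))$ (Kaya and Hashemi, 2026). A signed discretization can thus make the target harder to estimate by a full factor of the horizon.

## 5 Conclusion

The parameter $H\lambda^{q+c}$ determines when the signed fixed point can escape the scale of probability laws, how far it can go, and how hard it is to estimate. Our results concern discounted evaluation with Euclidean energy kernels, and the examples have a number of states that grows with $H$. For $q=2$, $c\le1$ and $\chi>\chi_{\max}$, monotonicity in $\lambda$ gives the lower bounds with $\chi_{\max}$ in place of $\chi$. This leaves a logarithmic gap for $c=1$ and a polynomial gap for $c<1$, which we have not closed.

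## Appendix A. Common ingredients in the energy geometry

Throughout the appendices we rescale returns by $z\mapsto z/H-(\frac12,\dots,\frac12)$ and center the rewards. Returns, atoms and rewards then lie in $\Omega=[-\frac12,\frac12]^q$. The Bellman map becomes $f_r(z)=\gamma z+r/H$, and every MMD is divided by $D$. We write $\mathsf S=(f_0)_\#$ and $\mathbf e=(1,0,\dots,0)$.

All measures are finite, signed and compactly supported, and $|\nu|_1$ is the total variation norm. On measures of mass zero, define
$$\langle\mu,\nu\rangle=-\frac12\iint|x-y|^c\,d\mu(x)\,d\nu(y).$$
This is an inner product. For a constant $k_{q,c}>0$, its norm satisfies (Székely and Rizzo, 2013)
$$\|\nu\|^2=k_{q,c}\int_{\mathbb R^q}|\hat\nu(\xi)|^2|\xi|^{-q-c}\,d\xi.\tag{A.1}$$
The MMD between $\mu$ and $\mu'$ is $\|\mu-\mu'\|$, and $\|(f_r)_\#\nu\|=\beta\|\nu\|$.

We use two consequences of the triangle inequality. A zero-mass measure on $\Omega$ satisfies $\|\nu\|\lesssim|\nu|_1$. Moving every point of a measure $\nu$ by at most $u$ changes it by at most $|\nu|_1u^{c/2}$ in norm.

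If $\Pi$ is the projection for a support $\Theta$, then $\mu-\Pi\mu$ is orthogonal to all zero-mass measures on $\Theta$. Hence, for $\mu$ and $m$ of mass one,
$$\|\Pi\mu-m\|^2\le\|\mu-m\|^2+\|\Pi m-m\|^2.\tag{A.2}$$

Fix a smooth probability density $m_0$ supported in $\Omega$. The next two lemmas use the standard norming-set and bump-function arguments of scattered data approximation (Wendland, 2005).

**Lemma A.1 (Approximating a smooth law).** If $\Theta\subset\Omega$ is $\lambda$-dense in $\Omega$, then $\|\Pi m_0-m_0\|^2\lesssim\lambda^{q+c}$.

*Proof.* Let $Q$ be a cube of side $t$ and $3Q$ its concentric triple. By scaling and equivalence of norms, every polynomial $p$ of degree at most $q+1$ satisfies
$$\sup_{3Q}|\nabla p|\le C_1t^{-1}\sup_Q|p|.$$
Set $K=\max\{1,2C_1\}$. If $\lambda>1/K$, the claim follows by comparing $m_0$ with a point mass on $\Theta$. Otherwise, partition $\Omega$ into cubes $Q_i$ of a common side $t\in[K\lambda,2K\lambda]$, indexed by their positions $i\in\mathbb Z^q$.

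Taking an atom nearest to a maximizer of $|p|$ on $Q_i$ gives
$$\sup_{Q_i}|p|\le2\max_{\Theta\cap3Q_i}|p|.$$
By the Hahn–Banach theorem, there is a measure $m_i'$ on $\Theta\cap3Q_i$ with $|m_i'|_1\le2m_0(Q_i)$ that agrees with $m_0|_{Q_i}$ on these polynomials. Thus $\nu_i=m_0|_{Q_i}-m_i'$ annihilates them, and $|\nu_i|_1\lesssim t^q$. It follows that
$$|\langle\nu_i,\nu_j\rangle|\lesssim t^{2q+c}(1+|i-j|)^{c-q-2}.$$
For $|i-j|\le6\sqrt q$, this holds because $|x-y|\lesssim t$ on the two supports. For the other pairs, subtract from $x\mapsto|x-y|^c$ its Taylor polynomial of degree $q+1$ at the center of $Q_i$. The remainder is $O(t^{q+2}(t|i-j|)^{c-q-2})$.

Since $c<2$, the bound is summable over $j\in\mathbb Z^q$. There are $t^{-q}$ indices $i$, so $\|m_0-\sum_im_i'\|^2\lesssim t^{q+c}$. ∎

**Lemma A.2 (Isolated atoms).** Let $t\in(0,1]$, let $\nu$ be finitely supported with mass zero, and let $F\subset\Omega$ be finite. Suppose each point of $F$ is at distance at least $t/2$ from all other points of $F\cup\operatorname{supp}\nu$. Then
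$$|\nu|(F)\lesssim t^{-(q+c)/2}\|\nu\|.$$

*Proof.* Fix a smooth $\psi$ with $\psi(0)=1$, supported in the open ball of radius $1/4$. Put
$$g(z)=\sum_{\theta\in F}\operatorname{sign}(\nu\{\theta\})\,\psi((z-\theta)/t),$$
so that $\int g\,d\nu=|\nu|(F)$. The bumps are disjoint and lie in a fixed bounded set. Hence $\|g\|_{L^2}\lesssim1$ and $\|\nabla^qg\|_{L^2}\lesssim t^{-q}$.

Since $c<q$, we have $|\xi|^{q+c}\le t^{-q-c}(1+|t\xi|^{2q})$. Therefore $\int|\hat g|^2|\xi|^{q+c}\,d\xi\lesssim t^{-q-c}$. Fourier inversion, Cauchy–Schwarz and (A.1) give the claim. ∎

## Appendix B. Analysis of the total variance

### B.1 A one-step inequality

We find a probability law $m$ on $\Omega$ such that
$$\|\Pi_s(f_r)_\#x-m\|^2\le\beta^2\|x-m\|^2+\frac CH\bigl(\|x-m\|+1+\chi'\bigr)\tag{B.1}$$
for every state $s$, every $r\in\Omega$, and every mass-one $x$ carried by one of the supports. Here $\chi'=\chi$ in general and $\chi'=0$ in the shared-grid case.

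**General supports.** Take $m=m_0$. Smoothness gives $|(f_r)_\#m_0-m_0|_1\lesssim1/H$, so
$$\|(f_r)_\#x-m_0\|\le\beta\|x-m_0\|+C/H.$$
Now (A.2) and Lemma A.1 give (B.1).

**A shared grid, with $c\ge1$.** Let $t=1/N$ be the spacing, and let $m$ be uniform on the grid $\Theta$, which has $d\ge t^{-q}$ points. With $h_\theta=(r-\theta)/H$, put
$$\nu=(f_r)_\#(x-m),\qquad\mu=(f_r)_\#m-m=\frac1d\sum_{\theta\in\Theta}(\delta_{\theta+h_\theta}-\delta_\theta).$$
By (A.2), the left side of (B.1) is at most $\|\nu+\mu\|^2$. We have $\|\nu\|=\beta\|x-m\|$ and $\|\mu\|^2\lesssim H^{-c}\le1/H$. It therefore suffices to show $|\langle\nu,\mu\rangle|\lesssim\|\nu\|/H$.

Fix an even, smooth, compactly supported $\psi$ with integral one and vanishing moments of orders $1,\dots,q+1$. Let $\psi_t=t^{-q}\psi(\cdot/t)$. Then $\mu*\psi_t=-\operatorname{div}F$, where
$$F(z)=\frac1d\sum_\theta h_\theta\int_0^1\psi_t(z-\theta-uh_\theta)\,du.$$
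For each $u\in[0,1]$, the points $\theta+uh_\theta$ are $t/2$-separated. Thus $|F|\lesssim1/H$, and $F$ is supported in a fixed bounded set. Since $-q<2-q-c\le0$, formula (A.1) yields
$$\|\mu*\psi_t\|^2\lesssim\int|\hat F|^2|\xi|^{2-q-c}\,d\xi\lesssim\|F\|_{L^1}^2+\|F\|_{L^2}^2\lesssim H^{-2}.$$

For the remaining part, let $k=|\cdot|^c-|\cdot|^c*\psi$. This function is locally Lipschitz because $c\ge1$. Taylor's theorem and the moment conditions give $|\nabla k(z)|\lesssim(1+|z|)^{-q-1}$ for $z\ne0$. Summing over the separated points gives
$$\sup_z\Bigl|\int t^ck\bigl((z-y)/t\bigr)\,d\mu(y)\Bigr|\lesssim t^{q+c-1}/H.$$
The support of $\nu$ is $t/2$-separated, so Lemma A.2 gives
$$|\langle\nu,\mu-\mu*\psi_t\rangle|\lesssim|\nu|_1\,t^{q+c-1}/H\lesssim t^{(q+c)/2-1}\|\nu\|/H\le\|\nu\|/H.$$
This proves (B.1).

### B.2 Proof of Theorem 2.1

Let $\Phi(s)=\|\eta^*(s)-m\|^2$, with maximum $\Phi_{\max}$. The projection is affine, so $\eta^*(s)$ is the mean of its sampled target. The bias–variance identity and (B.1) give
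$$\Phi+v\le\beta^2P^\pi\Phi+\frac CH\bigl(\sqrt{\Phi_{\max}}+1+\chi'\bigr).$$
Since $1-\beta^2\ge\min\{c,1\}/H$, evaluating at a maximizer of $\Phi$ gives $\Phi_{\max}\lesssim1+\chi'$. This bounds the bias, because $\|\eta^\pi(s)-m\|\lesssim1$. Together with (B.1), it also bounds $B$.

Substituting back gives
$$v\le-(I-\beta^2P^\pi)\Phi+C(1+\chi')/H.$$
Apply the nonnegative matrix $(I-\beta^2P^\pi)^{-1}$ and discard $-\Phi$. This gives $\mathrm{TV}\lesssim1+\chi'$. Undoing the rescaling multiplies all three bounds by $D^2$. ∎

### B.3 Proof of Corollary 2.2

In this subsection we use the original scale. Let $\mathrm{err}_T$ be the supremum MMD to $\eta^*$ after $T$ updates. Theorem 2.1 of Kaya and Hashemi (2026) gives the following, for a universal constant $C_F$ and any $\ell\ge1$.

Under i.i.d. sampling, suppose $\alpha\le(1-\beta^2)/(2^{11}C_F\ell)$, and set
$$N=\sqrt{6C_F\alpha\,\mathrm{TV}\,\ell}+2C_F\alpha B\ell,\qquad L=\Bigl\lceil\frac{\log8}{\alpha\nu_{\min}(1-\beta)}\Bigr\rceil.$$
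For every $K\in\mathbb N$, we have $\mathrm{err}_{KL}\le2N+2^{-K}\max\{\mathrm{err}_0,2N\}$, except with probability at most $16KL|\mathcal X|(\log_2L+3)e^{-\ell}$.

Under Markovian sampling, suppose $\alpha\le1-\beta$, $\varepsilon_0\in(0,1]$, and
$$T\ge\Bigl\lceil\log_2\frac{2|\mathcal X|}{\delta\varepsilon_0\nu_{\min}}\Bigr\rceil\Bigl\lceil\frac8{\alpha\nu_{\min}(1-\beta)}+8h_Q\Bigr\rceil.$$
Then, except with probability at most $\delta/2+4|\mathcal X|e^{-\ell}/\nu_{\min}$,
$$\mathrm{err}_T\le\varepsilon_0\,\mathrm{err}_0+\ell\sqrt{2C_F\alpha(4\mathrm{TV}+3B^2)}+2C_F\alpha B\ell+\frac{2\alpha B}{1-\beta}.$$

Insert $B^2,\mathrm{TV}\lesssim V$ and $1-\beta\asymp1/H$. In the two cases, take $\alpha$ to be a small constant times
$$\ell^{-1}\min\{H^{-1},\varepsilon^2/V\}\qquad\text{and}\qquad\min\{\varepsilon^2/(V\ell^2),\ \varepsilon/(H\sqrt V)\},$$
respectively. The noise terms are then at most $\varepsilon/2$. Logarithmic choices of $\ell$, $K$ and $\log(1/\varepsilon_0)$ control the failure probability and the initial error, and give the stated rates. ∎

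## Appendix C. Analysis of the two-sphere instance

### C.1 Geometry of concentric spheres

Let $\sigma_r$ be the uniform law on the sphere of radius $r$ about the origin, and let $L(r,r')=\|\sigma_r-\sigma_{r'}\|$. For a zero-mass measure $\nu$, define the seminorm
$$[\nu]=\sup_{z,z'\in\Omega}|\langle\delta_z-\delta_{z'},\nu\rangle|.$$
Then $[\nu]\lesssim\|\nu\|$, and $|\langle\mu-\mu',\nu\rangle|\le[\nu]$ for probability laws $\mu,\mu'$ on $\Omega$. Define the increasing function
$$\omega(u)=\begin{cases}u^2,&q+c>3,\\u^2\log(2/u),&q=2,\ c=1,\\u^{1+c},&q=2,\ c<1,\end{cases}\qquad0<u\le1.$$

**Lemma C.1 (Spheres).**

1. For $r,r'\in[\frac18,\frac12]$, we have $[\sigma_r-\sigma_{r'}]\lesssim|r-r'|$.
2. For distinct $r,r'\in[\frac18,\frac12]$, we have $L(r,r')^2\lesssim\omega(|r-r'|)$.
3. There are radii $\frac14=a^-<a^+<b^-<b^+=\frac12$ such that
$$\tau:=L(a^-,b^-)+L(a^+,b^+)-L(a^-,b^+)-L(a^+,b^-)>0.$$
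4. For $u\in(0,1]$, the unit sphere has a $u$-dense subset of $O(u^{1-q})$ points that carries a probability law within $O(u^{(q-1+c)/2})$ of $\sigma_1$.

*Proof.* Let $Z\sim\sigma_1$ and $\Xi=|Z-\mathbf e|$, so that $\Pr(\Xi\le x)\lesssim x^{q-1}$. Put $U(r,x)=\mathbb E|rZ-x\mathbf e|^c$.

For the first statement, it suffices that $U$ is Lipschitz in $r\in[\frac18,\frac12]$, uniformly over $x\in[0,\sqrt q]$. The derivative of the integrand is at most $c|rZ-x\mathbf e|^{c-1}$ in absolute value. This is bounded if $c\ge1$. If $c<1$, use
$$r\Xi\le|rZ-x\mathbf e|+|x-r|\le2|rZ-x\mathbf e|$$
together with $\mathbb E\,\Xi^{c-1}<\infty$, which holds because $q+c>2$.

For the second statement, let $u=|r-r'|$. We have
$$L(r,r')^2=U(r,r')-\tfrac12(r^c+r'^c)\,\mathbb E\,\Xi^c,\qquad|rZ-r'\mathbf e|^2=u^2+rr'\Xi^2.$$
The inequality of arithmetic and geometric means and the concavity of $x^{c/2}$ give
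$$L(r,r')^2\le\mathbb E\bigl[(u^2+rr'\Xi^2)^{c/2}-(rr'\Xi^2)^{c/2}\bigr]\lesssim\mathbb E\min\{u^c,u^2\Xi^{c-2}\}.$$
Splitting $\Xi$ into dyadic ranges bounds this by a constant times
$$u^{q+c-1}+u^2\sum_{j:\ u\le2^{-j}\le2}2^{-j(q+c-3)}\lesssim\omega(u).$$

For the third statement, let $a^+$ and $b^-$ tend to $\frac38$ from below and above. Then $\tau$ tends to
$$L(\tfrac14,\tfrac38)+L(\tfrac38,\tfrac12)-L(\tfrac14,\tfrac12).$$
This limit is positive. Equality in the triangle inequality would make $\sigma_{3/8}$ a convex combination of $\sigma_{1/4}$ and $\sigma_{1/2}$, and these measures have disjoint supports.

For the fourth statement, take the Voronoi cells of a maximal $u/2$-separated subset of the sphere. There are $O(u^{1-q})$ cells, each of diameter at most $u$ and mass $m_i\lesssim u^{q-1}$. Draw $Z_i$ independently and uniformly from the cells. Then
$$\mathbb E\Bigl\|\sum_im_i\delta_{Z_i}-\sigma_1\Bigr\|^2\le u^c\sum_im_i^2\lesssim u^{q-1+c},$$
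so some realization has the required properties. ∎

Consider pairs $(a,b)\in[\frac18,\frac12]^2$ with $b-a\ge(b^--a^+)/2$. On this compact set $L\asymp1$. Factoring a difference of squared norms and using part 1 shows that $L^2$, and hence $L$, is Lipschitz there. Define the unit vector
$$e(a,b)=\frac{\sigma_b-\sigma_a}{L(a,b)}.$$
Let $e$ and $e'$ correspond to two pairs whose coordinates differ by at most $u$. Then, for every zero-mass $\nu$,
$$|\langle e,\nu\rangle|\lesssim[\nu],\qquad[e-e']\lesssim u,\qquad\|e-e'\|^2\lesssim\omega(u).\tag{C.1}$$

### C.2 The instance

Set
$$n=4\Bigl\lceil\frac H{4\sqrt\chi}\Bigr\rceil,\qquad t=\frac\lambda{4\sqrt q}.$$
Since $\chi_0\le\chi\le H$ and $q+c>2$, a large $\chi_0$ ensures
$$n\asymp\frac H{\sqrt\chi}=\sqrt H\,\lambda^{-(q+c)/2},\qquad\frac{2(\sqrt q+1)}t\le n\le\frac H2,\qquad\omega(1/n)\lesssim\frac1H.\tag{C.2}$$
The last inequality is the only place where $\chi\le\chi_{\max}$ is used. No implied constant in this appendix depends on $\chi_0$.

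The states are $k\in\mathbb Z/n\mathbb Z$. State $k+1$ moves to state $k$ with centered reward $0$. The radii $(a_k,b_k)$ traverse the loop
$$(a^-,b^-)\to(a^+,b^-)\to(a^+,b^+)\to(a^-,b^+)\to(a^-,b^-),$$
with $n/4$ equal steps on each side. Each step has length at most $1/(2n)$.

Let $X_0=2t\mathbb Z^q\cap\Omega$ and $X_1=(2t\mathbb Z^q+t\mathbf e)\cap\Omega$. The support $\Theta_k$ has two kinds of atoms.

- The *sphere atoms* are the set of Lemma C.1(4) with $u=\min\{t,H^{-1/(q-1+c)}\}$, scaled to the radii $a_k$ and $b_k$.
- The *lattice atoms* are the points of $X_{k\bmod2}$ at distance more than $t$ from both spheres.

The proof below allows arbitrary additional atoms on the two spheres, and we use these to equalize the cardinalities. The mesh is at most $2t\sqrt q+2t\le\lambda$, and the number of atoms is as claimed. Moreover, $\Theta_k$ carries probability laws within $O(H^{-1/2})$ of $\sigma_{a_k}$ and of $\sigma_{b_k}$.

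### C.3 Proof of Theorem 3.1

Write $x_k=\eta^*(k)$, so that $x_{k+1}=\Pi_{k+1}\mathsf Sx_k$. Define
$$A_k=\sigma_{a_k},\qquad L_k=L(a_k,b_k),\qquad e_k=e(a_k,b_k),$$
$$A_k'=\mathsf SA_k,\qquad e_k'=\beta^{-1}\mathsf Se_k=e(\gamma a_k,\gamma b_k).$$
We track the coordinate along the line, the projection residual, and the geometric displacement:
$$y_k=\langle x_k-A_k,e_k\rangle,\qquad r_k=\|x_{k+1}-\mathsf Sx_k\|,\qquad\Delta_k=L_{k+1}-L(a_k,b_{k+1}).$$
The displacements vanish when $a_k$ is constant and telescope along the other two sides of the loop. Hence
$$\sum_k\Delta_k=-\tau,\qquad\sum_k|\Delta_k|\lesssim1.\tag{C.3}$$

**The weight on the lattice.** Let $w_k$ be the sum of the absolute weights of $x_k$ on its lattice atoms. If $\theta$ is such an atom, then $\gamma\theta$ is at distance at least $\gamma t\ge t/2$ from the rest of $\gamma\Theta_k$. Its distance from $\Theta_{k+1}$ is at least
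$$t-1/n-\sqrt q/H\ge t/2,$$
because the lattices alternate and the spheres move by at most $1/n$. Applying Lemma A.2 to $x_{k+1}-\mathsf Sx_k$ gives $w_k\lesssim\lambda^{-(q+c)/2}r_k$. By (C.2),
$$\frac{w_k}n\lesssim\frac{r_k}{\sqrt H}.\tag{C.4}$$

**Rotation-invariant test measures.** Let $p_k$ be the total weight of $x_k$ on its outer sphere, and let $\nu$ be a rotation-invariant measure of mass zero. The function $g(z)=\langle\delta_z-A_k',\nu\rangle$ depends only on $|z|$. It therefore vanishes at radius $\gamma a_k$ and equals $\beta L_k\langle e_k',\nu\rangle$ at radius $\gamma b_k$. On $\Omega$ it is bounded by $[\nu]$. Integrating against $\mathsf Sx_k$ gives
$$\langle\mathsf Sx_k-A_k',\nu\rangle=\beta p_kL_k\langle e_k',\nu\rangle+O(w_k[\nu]).$$
For $\nu=e_k'$, the left side is $\beta y_k$. Together with (C.1), this yields
$$p_kL_k=y_k+O(w_k),\qquad\langle\mathsf Sx_k-A_k',\nu\rangle=\beta y_k\langle e_k',\nu\rangle+O(w_k[\nu]).\tag{C.5}$$

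**The motion of the line.** Let $J_k=A_k'-A_{k+1}$. The pairs $(\gamma a_k,\gamma b_k)$ and $(a_{k+1},b_{k+1})$ differ by at most $1/n$ in each coordinate. Lemma C.1, (C.1) and (C.2) give
$$[J_k]+[e_{k+1}-e_k']\lesssim\frac1n,\qquad\|J_k\|^2+\|e_{k+1}-e_k'\|^2\lesssim\frac1H.\tag{C.6}$$

Put $N_k=A_k-A_{k+1}$. By definition, $L_{k+1}-\Delta_k=\|L_{k+1}e_{k+1}-N_k\|$, so $|\Delta_k|\le\|N_k\|$. Squaring the identity gives
$$2L_{k+1}\bigl(\langle N_k,e_{k+1}\rangle-\Delta_k\bigr)=\|N_k\|^2-\Delta_k^2=O(1/H).$$
Also $[J_k-N_k]=[A_k'-A_k]\lesssim1/H$. With (C.1) and (C.6), we obtain
$$\langle J_k,e_{k+1}\rangle=\Delta_k+O(1/H),\qquad\langle J_k,e_k'\rangle=\Delta_k+O(1/H).\tag{C.7}$$

**The drift.** Set
$$\mathcal R_k=\frac{|y_k|+1}H+\frac{r_k}{\sqrt H},$$
and decompose
$$y_{k+1}=\langle x_{k+1}-\mathsf Sx_k,e_{k+1}\rangle+\beta y_k+\langle\mathsf Sx_k-A_k',e_{k+1}-e_k'\rangle+\langle J_k,e_{k+1}\rangle.$$
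The residual $x_{k+1}-\mathsf Sx_k$ is orthogonal to the zero-mass measures on $\Theta_{k+1}$, and $e_{k+1}$ is within $O(H^{-1/2})$ of one of them. The first term is thus $O(r_k/\sqrt H)$.

By (C.5) and (C.6), the third term is
$$-\tfrac12\beta y_k\|e_{k+1}-e_k'\|^2+O(w_k/n),$$
which is $O(\mathcal R_k)$ by (C.4) and (C.6). Using (C.7) and $\beta=1-O(1/H)$, we conclude that
$$y_{k+1}-y_k=\Delta_k+O(\mathcal R_k).\tag{C.8}$$

**The energy.** We expand $\|\mathsf Sx_k-A_{k+1}\|^2$ in two ways. The same near-orthogonality of the residual gives
$$\|\mathsf Sx_k-A_{k+1}\|^2=\|x_{k+1}-A_{k+1}\|^2+r_k^2+O(r_k/\sqrt H).$$
On the other hand,
$$\|\mathsf Sx_k-A_{k+1}\|^2=\beta^2\|x_k-A_k\|^2+2\langle\mathsf Sx_k-A_k',J_k\rangle+\|J_k\|^2.$$
Applying (C.4)–(C.7) to the last two terms gives
$$\|x_{k+1}-A_{k+1}\|^2+r_k^2\le\|x_k-A_k\|^2+2y_k\Delta_k+O(\mathcal R_k).\tag{C.9}$$

**Summing around the cycle.** Let
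$$Y=\max_k|y_k|,\qquad E=\sum_kr_k^2,\qquad\zeta=n(Y+1)/H.$$
By Cauchy–Schwarz, $\sum_k\mathcal R_k\le\zeta+\sqrt{nE/H}$. The squared distances in (C.9) cancel around the cycle. With (C.3) and $n\le H$, this gives $E\lesssim Y+1+\sqrt E$. Therefore
$$E\lesssim Y+1,\qquad\sum_k\mathcal R_k\lesssim\zeta+\sqrt\zeta.$$
Summing (C.8) now gives $\tau\lesssim\zeta+\sqrt\zeta$. Hence $\zeta\gtrsim1$, that is,
$$Y+1\gtrsim H/n\asymp\sqrt\chi.$$

Conversely, Theorem 2.1 gives $Y\le\max_k\|x_k-A_k\|\lesssim\sqrt\chi$. Thus $\zeta\lesssim1$ and $\sum_k\mathcal R_k\lesssim1$. By (C.3) and (C.8), $y_k=y_0+O(1)$ for every $k$. Summing (C.9) once more gives
$$0\le E\le-2\tau y_0+O(1),$$
so $y_0$ is bounded above by a constant. For large $\chi_0$, it follows that
$$-y_k\asymp\sqrt\chi\qquad\text{for every }k.\tag{C.10}$$

The true return law is $\delta_0$, and $\|x_k-\delta_0\|\ge|y_k|-1$. Together with Theorem 2.1, this proves part 3.

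For part 4, (C.4) gives $n^{-1}\sum_kw_k\lesssim\sum_k\mathcal R_k\lesssim1$, so some $k$ has $w_k\lesssim1$. At that state, $-p_k\asymp\sqrt\chi$ by (C.5) and (C.10). Hence
$$\int|z|^2\,dx_k=a_k^2+p_k(b_k^2-a_k^2)+O(w_k)\le-c_0\sqrt\chi.$$
Undoing the rescaling completes the proof. ∎

## Appendix D. Proof of the minimax lower bounds

Let $M=\sqrt{1+\chi}$. There is a deterministic cycle of $n\le H/2$ states with mesh at most $\lambda$ and the following property. For a state $j$ of the cycle and a zero-mass unit vector $e$ on $\Omega$ with $|e|_1\lesssim1$, the measure $z_0=\eta^*(j)-\delta_0$ satisfies
$$\|z_0\|\asymp|\langle z_0,e\rangle|\asymp M.\tag{D.1}$$
If $\chi\ge\chi_0$, use Appendix C with $e=e_j$ and apply (C.10). If $\chi<\chi_0$, use one absorbing state with reward $\mathbf e/2$ and support $X_0\cup\{\mathbf e/2\}$. Its fixed point is $\delta_{\mathbf e/2}$, and we take $e=z_0/\|z_0\|$.

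Add two states $o$ and $u$, both with reward $0$. The state $o$ has a self-loop and the support $X_0$, which contains $0$. The state $u$ has any support of mesh at most $\min\{\lambda,H^{-2/c}\}$. Pad all supports to a common size, using sphere atoms for the cycle of Appendix C. Then (D.1) still holds, with $z_0$ computed from the padded supports.

Let $\mathsf P$ be the orthogonal projection onto the zero-mass measures on $\Theta(u)$.

**Lemma D.1 (Waiting preserves the separation).** For every zero-mass $z$ and every $i\ge1$,
$$|\langle(\mathsf P\mathsf S)^iz,e\rangle-\langle z,e\rangle|\lesssim\|z\|\,(i/H)^{c/2}.$$

*Proof.* For $i>H$, this follows from $\|\mathsf P\mathsf S\|\le1$. Suppose $i\le H$. Rounding to the nearest atom gives $\|(I-\mathsf P)\mathsf S^le\|\lesssim1/H$ for every $l\ge0$. Hence
$$\langle(\mathsf P\mathsf S)^{l+1}z,\mathsf S^{l+1}e\rangle=\beta^2\langle(\mathsf P\mathsf S)^lz,\mathsf S^le\rangle+O(\|z\|/H).$$
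Iterating gives $\langle(\mathsf P\mathsf S)^iz,\mathsf S^ie\rangle=\langle z,e\rangle+O(\|z\|\,i/H)$. Finally, $\mathsf S^i$ moves points of $\Omega$ by $O(i/H)$, so $\|\mathsf S^ie-e\|\lesssim(i/H)^{c/2}$. ∎

*Proof of Theorem 4.1(1).* Let $u$ move to $j$ or $o$ with equal probability. By (D.1) and Lemma D.1 with $i=1$,
$$v(u)=\tfrac14\|\mathsf P\mathsf Sz_0\|^2\gtrsim M^2$$
for large $H$. Both $B^2$ and $\mathrm{TV}$ are at least $v(u)$. ∎

*Proof of Theorem 4.1(2).* For a constant $K\ge16$ chosen below, and $H_0$ large in terms of $K$, put
$$p=\frac KH,\qquad\bar p=\frac{p\,\underline\nu}{1-\underline\nu}.$$
Note that $H\bar p\le K/H$. For $\phi\in(0,\frac14]$, define two instances, indexed by $\pm$, as follows.

- From $u$, the chain stays with probability $1-p$, moves to $j$ with probability $p(\frac12\pm\phi)$, and moves to $o$ with probability $p(\frac12\mp\phi)$.
- From every other state, it moves to $u$ with probability $\bar p$ and otherwise makes its original transition.

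Let $\eta_\pm$ be the two projected fixed points, and let $W=\eta_+-\eta_-$.

**Separation.** Without the returns to $u$, the fixed points at $j$ and $o$ would be $\delta_0+z_0$ and $\delta_0$. At that fixed point, adding the returns changes the projected Bellman operator by at most $\bar pB\lesssim\bar pM$, by Theorem 2.1. Contraction gives
$$\|\eta_\pm(j)-\eta_\pm(o)-z_0\|\lesssim H\bar pM.$$
The two instances agree away from $u$, so for $s\ne u$,
$$\|W(s)\|\le\beta\max_{s'\ne u}\|W(s')\|+\bar p\,\|W(u)\|.$$
Thus $\max_{s\ne u}\|W(s)\|\lesssim H\bar p\,\|W(u)\|$.

Subtracting the fixed-point equations at $u$ gives $W(u)=\mathsf P\mathsf S\bigl((1-p)W(u)+pz\bigr)$, where
$$z=\tfrac12\bigl(W(j)+W(o)\bigr)+\phi\sum_\pm\bigl(\eta_\pm(j)-\eta_\pm(o)\bigr).$$
The preceding bounds show that
$$\|z-2\phi z_0\|\lesssim H\bar p\,\bigl(\|W(u)\|+\phi M\bigr).$$
Moreover $W(u)=\mathcal Gz$, where $\mathcal G=\sum_{i\ge1}p(1-p)^{i-1}(\mathsf P\mathsf S)^i$ has norm at most one. The geometric weights have mean $H/K$, so Lemma D.1 and Jensen's inequality give
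$$\|\mathcal Gz_0\|\ge|\langle z_0,e\rangle|-CK^{-c/2}\|z_0\|.$$
By (D.1), we can fix $K$ so that the right side is at least $c_1M$, for a constant $c_1>0$. Therefore
$$\|W(u)\|\ge2c_1\phi M-CH\bar p\,\bigl(\|W(u)\|+\phi M\bigr).$$
For large $H_0$, this implies $\|W(u)\|\ge c_1\phi M$. Choose $\phi=3\varepsilon/(c_1DM)$, which is at most $\frac14$ when $c_0$ is small. In the original scale, the two fixed points at $u$ are then at least $3\varepsilon$ apart.

**Coverage.** Under i.i.d. sampling, set $\rho(u)=\underline\nu$ and spread the remaining mass uniformly over the other $n+1\le H$ states. Then $\nu_{\min}=\underline\nu$.

Under Markovian sampling, both chains are irreducible. The indicator of $u$ is a two-state Markov chain with transition probabilities $p$ and $\bar p$, so $\mu(u)=\underline\nu$. The state $o$ and the cycle each have stationary mass at least $(1-\underline\nu)/4\ge1/8$. The masses of any two states of the cycle have ratio at least $(1-\bar p)^n\ge1/2$. Each is therefore at least $1/(16n)\ge\underline\nu$.

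To bound $h_Q$, let $\tau_s$ be the hitting time of $s$ and $\tau_u^+$ the return time to $u$. For every finite irreducible chain and $s\ne u$ (Aldous and Fill, 2002, Chapter 2),
$$\mathbb E_u\tau_s+\mathbb E_s\tau_u=\frac1{\mu(u)\Pr_u(\tau_s<\tau_u^+)}.$$
In our instances, $\Pr_u(\tau_s<\tau_u^+)\ge p(1-\bar p)^n/4\ge p/8$. The time-reversed chain has the same escape probability, because it assigns the reversal of each excursion from $u$ the original probability of that excursion. Routing through $u$ gives
$$h_Q\le\frac{16}{p\,\underline\nu}\le\frac H{\underline\nu}.$$

**Information.** In the Markovian case, start both chains at $o$. Then
$$\Pr(S_k=u)=\underline\nu\bigl(1-(1-p-\bar p)^k\bigr)\le\underline\nu.$$
Under either sampling model, the expected number of transitions from $u$ is thus at most $T\underline\nu$. Only these transitions distinguish the instances, and each has Kullback–Leibler divergence
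$$2p\phi\log\frac{1+2\phi}{1-2\phi}\le16p\phi^2.$$
By the chain rule, the divergence between the two laws of the data satisfies
$$\mathrm{KL}\le\frac{144K}{c_1^2}\cdot\frac{T\underline\nu\,\varepsilon^2}{HD^2(1+\chi)}.$$

No estimate can be within $\varepsilon$ of both fixed points. By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. If $c_0\le c_1^2/(144K)$, the assumed bound on $T$ makes this sum greater than $2\delta$. One of the two error probabilities therefore exceeds $\delta$. ∎
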